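# A Short Proof of Global Convergence of a Nonmonotone BFGS Algorithm under Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study gives a short, self-contained proof of the global convergence theorem of Zhang (2013) for the BFGS algorithm with a nonmonotone Armijo-type line search. The assumptions are unchanged: the objective is twice continuously differentiable, its initial level set is convex and its Hessian is uniformly positive definite on that set. The proof uses one bounded quantity, $\det B_k\exp(-\operatorname{tr}B_k-\lambda f(x_k))$. If the gradients stayed away from zero then, for a suitable $\lambda$, each new value of this quantity would be at least twice a recent value, which is impossible. Under the same assumptions, a variant of the argument gives R-linear convergence.

**Keywords:** BFGS method, global convergence, nonmonotone line search, unconstrained optimization

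## INTRODUCTION

Consider the problem:

$$\min f(x),\quad x\in\mathbf R^n \tag{1}$$

Write $g=\nabla f$, $G=\nabla^2f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. With step lengths $\alpha_k>0$, the BFGS method generates:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k \tag{2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k} \tag{3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell (1976) proved global convergence for convex functions under the Wolfe search by following the trace and determinant of $B_k$. Byrd and Nocedal (1989) joined the two in the function $\psi(B)=\operatorname{tr}B-\ln\det B$. Rodomanov (2024), Jin *et al*. (2024) and Ding *et al*. (2026) obtained explicit rates from $\psi$ for monotone searches. Xie (2026) treated certain nonsmooth convex problems, also with a monotone search, using a potential with an adjustable weight built from the principal minors of $B_k^{-1}$.

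Grippo *et al*. (1986) introduced the nonmonotone search. They showed that the steps tend to zero by an induction backwards from the iterates with the largest recent function value. Dai (2002) analyzed the search by grouping the iterations into blocks. Liu *et al*. (1995) and Han and Liu (1997) proved convergence of nonmonotone BFGS methods under convexity assumptions. Zhang (2013) proved the theorem considered here by combining the induction of Grippo *et al*., the theorem of Byrd and Nocedal on the proportion of good iterations, and a subsequence argument.

In that proof, and in the shorter one that can be assembled from the block argument, the long-run behavior of $f_k$ and that of $B_k$ are studied separately and then matched. This study replaces all three stages by one inequality for $\exp(-\psi(B_k)-\lambda f_k)$. A step $s_k$ contributes a factor of order $\|s_k\|^{-2}$ through the matrix and a factor of order $\lambda\|s_k\|^2$ through the objective, so its length cancels. The one-step estimates (Lemma 1 and Theorem 1) are classical in substance and are proved in full. The contribution is their combination in the proof of Theorem 2, which we have not seen elsewhere.

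## NONMONOTONE LINE SEARCH

Fix $\sigma>0$, $\beta,\delta\in(0,1)$ and an integer $M\ge0$. Choose integers $l(k)$ with $0\le l(k)\le\min\{k,M\}$. For a descent direction $d_k$, put:

$$r_k=-\frac{\sigma g_k^Td_k}{\|d_k\|^2}$$

The search NLS tests the steps $s=\beta^mr_kd_k$ for $m=0,1,2,\ldots$ and accepts the first that satisfies:

$$f(x_k+s)\le\max_{0\le j\le l(k)}f_{k-j}-\delta\|s\|^2 \tag{4}$$

If this happens at $m=m(k)$, then $\alpha_k=\beta^{m(k)}r_k$.

## ALGORITHM

1° Choose $x_0$, a symmetric positive definite matrix $B_0$ and the parameters of NLS. Set $k=0$.

2° If $g_k=0$, stop. Otherwise compute $d_k=-B_k^{-1}g_k$.

3° Find $\alpha_k$ by NLS and set $x_{k+1}=x_k+\alpha_kd_k$.

4° Form $B_{k+1}$ by (3), increase $k$ by one and return to 2°.

**Remark:**

- Zhang (2013) takes $B_0=I$, $l(0)=0$ and $0\le l(k)\le\min\{l(k-1)+1,M\}$. These choices are included above.
- The convergence theorem concerns the exact stopping test. It implies that a test $\|g_k\|<\varepsilon$ with $\varepsilon>0$ is met after finitely many iterations.

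**Theorem and proof:** The assumptions are those of Zhang (2013).

**H1:** $f$ is twice continuously differentiable on $\mathbf R^n$.

**H2:** The set $L_0=\{x\mid f(x)\le f(x_0)\}$ is convex, and for some $c_1>0$ we have $z^TG(x)z\ge c_1\|z\|^2$ for all $x\in L_0$ and $z\in\mathbf R^n$.

Taylor's formula gives two consequences.

- For $x,z\in L_0$:

$$f(z)\ge f(x)+g(x)^T(z-x)+\tfrac12c_1\|z-x\|^2 \tag{5}$$

Taking $x=x_0$ gives $\|z-x_0\|\le2\|g_0\|/c_1$. So the closed set $L_0$ is compact, and $f$ attains its global minimum $f_*$ at a point $x_*\in L_0$.

- The points $x+s$ with $x\in L_0$ and $\|s\|\le\sigma\|g(x)\|$ form a bounded set, which contains each segment $[x,x+s]$. Let $c_2$ bound $\|G\|$ on this set. For such $x$ and $s$:

$$f(x+s)\le f(x)+g(x)^Ts+\tfrac12c_2\|s\|^2,\qquad\|g(x+s)-g(x)\|\le c_2\|s\| \tag{6}$$

For a symmetric positive definite matrix $B$, define:

$$\Phi(B)=e^{-\psi(B)}=e^{-\operatorname{tr}B}\det B$$

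This is the product of $te^{-t}$ over the eigenvalues $t$ of $B$. Since $e^t\ge t$, we have $0<\Phi(B)\le1$. Write $\Phi_k=\Phi(B_k)$.

The following lemma is a form of the one-step inequality of Byrd and Nocedal (1989); see also the proof of Lemma 2.3 in Ding *et al*. (2026). The factorization used to prove it is the product form of Brodlie *et al*. (1973).

**Lemma 1:** Let $B$ be symmetric positive definite, let $s^Ty>0$ and let $B_+$ be obtained from $B,s,y$ by (3). Then $B_+$ is symmetric positive definite and:

$$\frac{\Phi(B_+)}{\Phi(B)}\ge\frac{(s^Ty)\,\|Bs\|^2}{(s^TBs)^2}\exp\Big(-\frac{\|y\|^2}{s^Ty}\Big)$$

**Proof:** Put $v=Bs/\sqrt{s^TBs}$, $w=y/\sqrt{s^Ty}$ and $P=I+(w-v)s^T/\sqrt{s^TBs}$. Multiplying out, and using $\det(I+ab^T)=1+b^Ta$, we get:

$$PBP^T=B-vv^T+ww^T=B_+,\qquad\det P=\sqrt{\frac{s^Ty}{s^TBs}}>0$$

Hence $B_+$ is symmetric positive definite and:

$$\frac{\Phi(B_+)}{\Phi(B)}=\frac{s^Ty}{s^TBs}\,e^{\|v\|^2}e^{-\|w\|^2}$$

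Now use $e^{\|v\|^2}\ge\|v\|^2$. ∎

**Theorem 1:** Under (H1) and (H2), the algorithm is well defined, every $x_k$ lies in $L_0$ and every $B_k$ is positive definite. There are constants $c>0$ and $q\in(0,1]$ such that, whenever $g_k\ne0$:

$$\frac{\Phi_{k+1}}{\Phi_k}\ \ge\ c\,\frac{\|g_k\|^2}{\|s_k\|^2}\ \ge\ q \tag{7}$$

**Proof:** Suppose inductively that $x_0,\ldots,x_k\in L_0$ and that $B_k$ is positive definite, and let $g_k\ne0$. Then $g_k^Td_k<0$, and each trial step $s$ satisfies $\|s\|\le r_k\|d_k\|\le\sigma\|g_k\|$, so (6) applies to it. The maximum in (4) is at least $f_k$. By (6), a rejected step therefore satisfies:

$$-g_k^Ts<(\delta+\tfrac12c_2)\|s\|^2 \tag{8}$$

The left side is a positive multiple of $\beta^m$ and the right side is a multiple of $\beta^{2m}$, so the search ends. If $m(k)\ge1$, then (8) holds for $s=s_k/\beta$. If $m(k)=0$, then $-g_k^Ts_k=\|s_k\|^2/\sigma$. In both cases:

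$$0<-g_k^Ts_k\le K\|s_k\|^2,\qquad K=\max\Big\{\frac1\sigma,\ \frac{\delta+c_2/2}{\beta}\Big\} \tag{9}$$

By (4), $x_{k+1}\in L_0$. Adding (5) for the pairs $(x_k,x_{k+1})$ and $(x_{k+1},x_k)$ gives $s_k^Ty_k\ge c_1\|s_k\|^2>0$, and (6) gives $\|y_k\|\le c_2\|s_k\|$. By Lemma 1, $B_{k+1}$ is positive definite, which completes the induction. Since $B_ks_k=-\alpha_kg_k$, Lemma 1 and (9) also give:

$$\frac{\Phi_{k+1}}{\Phi_k}\ge\frac{c_1\|s_k\|^2\|g_k\|^2}{(g_k^Ts_k)^2}\,e^{-c_2^2/c_1}\ge c\,\frac{\|g_k\|^2}{\|s_k\|^2},\qquad c=\frac{c_1e^{-c_2^2/c_1}}{K^2}$$

As $\|s_k\|\le\sigma\|g_k\|$, we may take $q=\min\{1,c/\sigma^2\}$. ∎

We can now prove the main result, Theorem 2 of Zhang (2013).

**Theorem 2:** Under (H1) and (H2), either the algorithm reaches a point with $g_k=0$, or:

$$\liminf_{k\to\infty}\|g_k\|=0$$

**Proof:** Otherwise there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k\ge0$. Put:

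$$W_k=\Phi_k\,e^{-\lambda f_k},\qquad\lambda=\frac{2}{\delta cq^M\varepsilon^2}$$

Then $0<W_k\le e^{-\lambda f_*}$.

Given $k$, let $f_h$ be the maximum in (4), so that $\max\{0,k-M\}\le h\le k$. Use the first bound of (7) for step $k$, and the bound $q$ for the at most $M$ steps $h,\ldots,k-1$:

$$\frac{\Phi_{k+1}}{\Phi_h}\ge cq^M\frac{\|g_k\|^2}{\|s_k\|^2} \tag{10}$$

By $e^t\ge t$ and (4):

$$e^{\lambda(f_h-f_{k+1})}\ge\lambda\delta\|s_k\|^2 \tag{11}$$

When (10) and (11) are multiplied, the step length cancels:

$$W_{k+1}\ge\lambda\delta cq^M\varepsilon^2\,W_h=2W_h$$

Since $h+(M+1)\ge k+1$, induction gives $W_k\ge2^{k/(M+1)}W_0$ for all $k$. This contradicts the boundedness of $W_k$. ∎

The proof of the main theorem is complete. Replacing $f$ by $\ln(f-f_*)$ in $W_k$ gives a stronger conclusion.

**Theorem 3:** Under (H1) and (H2), if the algorithm does not stop, then $f_k\to f_*$ and $x_k\to x_*$ R-linearly. In particular, $g_k\to0$.

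**Proof:** Put $\Delta_k=f_k-f_*$, which is positive because $g_k\neq0$. Taking $x=x_k$ and $z=x_*$ in (5) gives $\Delta_k\le\|g_k\|^2/(2c_1)$. By (6), $g_k^Ts_k<0$ and $\|s_k\|\le\sigma\|g_k\|$, it follows that:

$$\Delta_{k+1}\le A\|g_k\|^2,\qquad A=\frac1{2c_1}+\frac{c_2\sigma^2}{2}$$

Let $\mu=\max\{1,\,2A/(\delta cq^M)\}$ and choose $h$ as before. By (4) and Bernoulli's inequality:

$$\Big(\frac{\Delta_h}{\Delta_{k+1}}\Big)^{\mu}\ge\Big(1+\frac{\delta\|s_k\|^2}{A\|g_k\|^2}\Big)^{\mu}\ge\frac{\mu\delta\|s_k\|^2}{A\|g_k\|^2}$$

Multiply this by (10), which depends only on Theorem 1. The numbers $V_k=\Phi_k\Delta_k^{-\mu}$ then satisfy $V_{k+1}\ge2V_h$, so $V_k\ge2^{k/(M+1)}V_0$. Using $\Phi_k\le1$, and (5) with $x=x_*$ and $g(x_*)=0$, we obtain:

$$\tfrac12c_1\|x_k-x_*\|^2\le\Delta_k\le\Phi_0^{-1/\mu}\,\Delta_0\,2^{-k/(\mu(M+1))}$$

This proves both rates, and $g_k\to0$ by continuity. ∎

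## CONCLUSION

Under (H1) and (H2), global convergence of the algorithm follows from Taylor's formula, the trace and determinant of one BFGS update, and the inequality $e^t\ge t$. No convergence result is quoted. The proof compares with the earlier ones as follows.

- It does without Lemmas 2, 3, 4 and 6 of Zhang (2013) and the closing subsequence argument. It never needs to show that the reference values in (4) decrease or converge, that $s_k\to0$, or that a fixed proportion of the directions are good. It also covers acceptance of the first trial step, a case that inequality (23) of that paper leaves out.
- The shortest alternative we can assemble from earlier work starts from the same one-step estimates and then has three further stages. It sums the estimates into a product bound, as in Rodomanov (2024) and Ding *et al*. (2026). It proves that the block maxima of $f_k$ decrease and that the block minima of $\|s_k\|^2$ are summable, in the manner of Dai (2002). It then applies the product bound to the indices selected from the blocks. Here the product of (10) and (11), followed by a one-line induction, replaces all three.
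- It allows any symmetric positive definite $B_0$ and any memory lengths $0\le l(k)\le\min\{k,M\}$, and the same argument gives R-linear convergence of the whole sequence. The constants in that rate are not claimed to be sharp.
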